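\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amsfonts}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{A short proof of the acceleration theorems for the surrogate constraint
and heavy ball perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of two acceleration theorems}
\institute{}
\maketitle

\begin{abstract}
Bonacker, Gibali and K\"ufer proposed two perturbations against the zigzagging
of subgradient projection methods. Their two main theorems estimate how much one
perturbed step reduces the squared distance to a solution.

We observe that both steps are given by the same formula, and obtain both
theorems by expanding one square. No estimate for another algorithm is needed,
and the sign condition imposed on the individual constraints can be dropped.

The heavy ball theorem is proved without any added hypothesis. The surrogate
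constraint theorem tacitly requires the solution to lie in the surrogate
half-space. This is automatic for relaxation parameters up to $1$, and an example
shows that the theorem is false without it. Under this requirement the
unspecified angle threshold of the heavy ball theorem can be taken to be $\pi/3$.

\keywords{Projection methods \and subgradient \and surrogate constraint \and
heavy ball \and Fej\'er monotonicity}
\subclass{65K10 \and 90C25}
\end{abstract}

\section{Introduction}\label{sec:Intro}

This paper concerns the \textit{convex feasibility problem}
\begin{align}\label{eq:CFP}
\text{Find } z\in C:=\{y\in\mathbb{R}^n \mid \varphi_i(y)\leq 0
\text{ for all } i\in I\}
\end{align}
where $I$ is finite, each $\varphi_i:\mathbb{R}^n\to\mathbb{R}$ is convex and
$C\neq\emptyset$.

Subgradient projection methods for \eqref{eq:CFP} make little progress when
consecutive steps almost cancel. Bonacker, Gibali and K\"ufer in \cite{bgk}
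replace such a step by a \textit{surrogate constraint} step or a
\textit{heavy ball} step. Their main theoretical results,
\cite[Theorems 3.3 and 3.4]{bgk}, say that these steps reduce the squared distance
to a solution by more than the amount guaranteed for the unperturbed method.

The proof in \cite{bgk} has several stages. An estimate for the algorithm of Dudek
\cite{dudek} is quoted and carried over to subgradient projections. A lemma, which
needs a sign condition on every constraint, links the surrogate constraint step to
that algorithm. The heavy ball step is then compared with the surrogate constraint
step by plane geometry and the triangle inequality, and the resulting error terms
are absorbed for sufficiently small angles. The approach was developed further in
\cite{thesis,bgk2}. We have seen only the abstracts of these two works, and we
know of no simpler proof than the one in \cite{bgk}.

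Here we replace all of these stages by one identity. The key observation is that
the trigonometric step length chosen in \cite{bgk} turns the heavy ball step into
a projection onto a half-space, of the same form as the surrogate constraint step.
Both can therefore be estimated directly and at once. The proof uses only the
subgradient inequality and elementary properties of the inner product.

The tools are classical. Expanding the square for a projection onto a half-space
is the basic computation of the relaxation method \cite{agmon,ms} and of Polyak's
subgradient method \cite{polyak}. The closest earlier idea is due to Camerini,
Fratta and Maffioli \cite{cfm}: if the previous step did not overshoot, a
nonnegative multiple of its direction can be added to the current subgradient
without losing the inequality which locates the solutions. The bisector of the two
directions is the average direction of Sherali and Ulular \cite{su}, and
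Br\"annlund in \cite{brannlund} studies the optimal choice of such combinations.
Our contribution is to recognize both steps of \cite{bgk} as instances of this
idea, and to derive the sharper statements and the counterexample which follow.

Section \ref{sec:Prelim} fixes the notation and recalls the two theorems.
Section \ref{sec:Main} contains their proof. Section \ref{sec:Demo} shows, on a
linear problem in the plane, that our constants are sharp and that the half-space
condition cannot be omitted.

\section{Preliminaries}\label{sec:Prelim}

If $\varphi_i(x)>0$, choose $\xi^i\in\partial\varphi_i(x)$, which is nonzero because
$C\neq\emptyset$, and put $s^i(x):=-\varphi_i(x)\xi^i/\|\xi^i\|^2$. Otherwise put
$s^i(x):=0$. For weights $w_i\geq 0$ with sum $1$ let
\begin{align}
p(x):=\sum_{i\in I}w_i s^i(x),\qquad S(x):=\sum_{i\in I}w_i\|s^i(x)\|^2 .
\end{align}
The \textit{simultaneous subgradient projection} method is
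$x^{k+1}=x^k+\lambda_k p(x^k)$ with $\lambda_k\in(0,2)$. We allow the weights to
change with $k$, so the cyclic method is included.

For $z\in C$, the subgradient inequality
$0\geq\varphi_i(x)+\langle\xi^i,z-x\rangle$ gives
$\langle s^i(x),z-x\rangle\geq\|s^i(x)\|^2$. Averaging, and using the convexity of
$\|\cdot\|^2$, we get
\begin{align}\label{eq:cut}
\langle p(x),z-x\rangle\;\geq\; S(x)\;\geq\;\|p(x)\|^2 .
\end{align}

From now on we fix $z\in C$ and an index $k$ with $p(x^{k-1})\neq0$ and
$p(x^k)\neq 0$, and write
\begin{align*}
x:=x^k,\quad p:=p(x^k),\quad r:=\|p\|,\quad S:=S(x^k),\quad
u:=\frac{p(x^{k-1})}{\|p(x^{k-1})\|}.
\end{align*}
The \textit{reduction} achieved by moving from $x$ to $y$ is
\begin{align}
\Delta(y):=\|x-z\|^2-\|y-z\|^2=2\langle y-x,z-x\rangle-\|y-x\|^2 .
\end{align}
For the unperturbed step, \eqref{eq:cut} yields the standard bound
$\Delta(x+\lambda p)\geq\lambda(2-\lambda)S$. Its largest value, $S>0$, is the
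benchmark for the perturbed steps.

Let $\alpha$ be the angle between $p$ and $-u$, so that
$\langle p,u\rangle=-r\cos\alpha$, and let $\epsilon:=1-\cos\alpha$. In \cite{bgk} a
step is perturbed only if $\epsilon$ lies in a given interval
$[\epsilon_{\min},\epsilon_{\max}]\subset(0,1)$. We assume only that
$0<\alpha\leq\pi/2$.

\begin{definition}[\cite{bgk}]\label{def:steps}
Let $H^{SC}:=\{y\mid\langle u,y-x\rangle\geq0\}$ and $d^{SC}:=P_{H^{SC}}(x+p)-x$,
where $P$ denotes the metric projection. The \textit{surrogate constraint iterate}
and the \textit{heavy ball iterate} are
\begin{align}
x^{SC}&:=x+\frac{r^2}{\|d^{SC}\|^2}\,d^{SC},\\
x^{HB}&:=x+\frac{\lambda^{HB}}{2}\Big(\frac{p}{r}+u\Big),\qquad
\lambda^{HB}:=\cos(\alpha/2)\,\|x^{SC}-x\|\sqrt{2/\epsilon}.
\end{align}
\end{definition}

In \cite{bgk} the point $x^{SC}$ is also called $A$, and $x^{HB}$ is called
$x^{HB}_{opt}$. Under the sign condition
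\begin{align}\label{eq:sign}
\langle u,s^i(x)\rangle\leq0\quad\text{for all } i\in I,
\end{align}
\cite[Theorem 3.3]{bgk} asserts that $\Delta(x^{SC})\geq S/\sin^2\alpha$, and
\cite[Theorem 3.4]{bgk} asserts that there is $\tilde\alpha\in(0,\pi/3]$ such that
$\alpha<\tilde\alpha$ implies $\Delta(x^{HB})>S$. The threshold $\tilde\alpha$
obtained there depends on $r$ and $\|x^{SC}-z\|$. We will not use \eqref{eq:sign}.

\section{Acceleration by the surrogate constraint and heavy ball perturbation}
\label{sec:Main}

We first bring the two perturbations into a common form and then read off both
theorems. Afterwards we discuss when $z$ lies in $H^{SC}$.

\subsection{The relation of the two perturbations}

For $t\geq0$ put
\begin{align}
d_t:=p+t\,r\,u,\qquad q_t:=\frac{\|d_t\|^2}{r^2}=1-2t\cos\alpha+t^2>0,\qquad
y_t:=x+\frac{d_t}{q_t}.
\end{align}
With $\sigma:=2\sin(\alpha/2)$ we have $q_{\cos\alpha}=\sin^2\alpha$ and
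$q_1=2\epsilon=\sigma^2$.

\begin{lemma}\label{lem:main}
We have $x^{SC}=y_{\cos\alpha}$ and $x^{HB}=y_1$. For every $t\geq 0$,
\begin{align}\label{eq:identity}
\Delta(y_t)=\frac{2\langle d_t,z-x\rangle-r^2}{q_t},
\end{align}
and if $z\in H^{SC}$, then $\Delta(y_t)\geq S/q_t$.
\end{lemma}

\begin{proof}
Since $\langle p,u\rangle\leq0$, we have
$d^{SC}=p-\langle p,u\rangle u=d_{\cos\alpha}$. Hence $x^{SC}=y_{\cos\alpha}$ and
$\|x^{SC}-x\|=r/\sin\alpha$. As $\sin\alpha=\sigma\cos(\alpha/2)$ and
$\sqrt{2/\epsilon}=2/\sigma$, this gives $\lambda^{HB}=2r/\sigma^2$, that is,
$x^{HB}=y_1$.

Equation \eqref{eq:identity} is the definition of $\Delta$, because
$\|y_t-x\|^2=r^2/q_t$. If $z\in H^{SC}$, then
$\langle d_t,z-x\rangle\geq\langle p,z-x\rangle\geq S\geq r^2$ by \eqref{eq:cut}, so
the numerator is at least $S$. \qed
\end{proof}

Geometrically, $y_t$ is the projection of $x$ onto
$\{y\mid\langle d_t,y-x\rangle\geq r^2\}$, and the last step of the proof shows that
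this half-space contains $C\cap H^{SC}$.

\subsection{The surrogate constraint perturbation}

\begin{theorem}\label{thm:SC}
If $z\in C\cap H^{SC}$, then
\begin{align}
\|x^{SC}-z\|^2\leq\|x^k-z\|^2-\frac{1}{\sin^2\alpha}\sum_{i\in I}w_i\|s^i(x^k)\|^2 .
\end{align}
\end{theorem}

\begin{proof}
Take $t=\cos\alpha$ in Lemma \ref{lem:main}. \qed
\end{proof}

This is the inequality of \cite[Theorem 3.3]{bgk}. The condition $z\in H^{SC}$ is
not written down there, although $H^{SC}$ is used as a surrogate constraint, that
is, as an inequality which the solutions satisfy. Section \ref{sec:Demo} shows that
the statement is false if the condition is left out.

\subsection{The heavy ball perturbation}

\begin{theorem}\label{thm:HB}
Let $z\in C$ and $R:=\|x^{SC}-z\|$. The inequality
\begin{align}\label{eq:HB}
\|x^{HB}-z\|^2<\|x^k-z\|^2-\sum_{i\in I}w_i\|s^i(x^k)\|^2
\end{align}
holds in each of the following cases.
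\begin{itemize}
\item[(a)] $z\in H^{SC}$ and $\alpha<\pi/3$.
\item[(b)] $\alpha<\tilde\alpha:=2\arcsin\dfrac{r}{2(r+2R)}\in(0,\pi/3]$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Here $\sigma<1$, so Lemma \ref{lem:main} with $t=1$ gives
$\Delta(x^{HB})\geq S/\sigma^2>S$.

(b) The vector $x^{SC}-x=d_{\cos\alpha}/\sin^2\alpha$ has inner product $0$ with $u$
and $r^2$ with $p$. Writing $z-x=(x^{SC}-x)+(z-x^{SC})$, we obtain from the
Cauchy--Schwarz inequality and \eqref{eq:cut} that
\begin{align*}
\langle d_1,z-x\rangle\geq r^2-\sigma rR,\qquad
S\leq\langle p,z-x\rangle\leq r^2+rR .
\end{align*}
The assumption says that $\sigma(r+2R)<r$. Therefore \eqref{eq:identity} gives
\begin{align*}
\Delta(x^{HB})\geq\frac{r(r-2\sigma R)}{\sigma^2}>\frac{r^2}{\sigma}>r(r+2R)\geq S,
\end{align*}
which is \eqref{eq:HB}. \qed
\end{proof}

Part (a) covers the situation in which the proof of \cite[Theorem 3.4]{bgk} applies,
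since that proof rests on \cite[Theorem 3.3]{bgk}. It gives the largest threshold
the statement permits, independently of $r$ and $R$, together with the explicit
factor $1/(4\sin^2(\alpha/2))$. Part (b) proves \cite[Theorem 3.4]{bgk} as it is
stated, for every $z\in C$ and whatever the previous step was. Its threshold
depends on the same two quantities as the one in \cite{bgk}.

\subsection{The half-space condition}

In the outer perturbation scheme of \cite{bgk}, to which both theorems refer, two
consecutive steps are never both perturbed. The following lemma therefore applies
at every perturbed step.

\begin{lemma}\label{lem:half}
If $x^k=x^{k-1}+\lambda_{k-1}p(x^{k-1})$, then every $z\in C$ satisfies
\begin{align}\label{eq:half}
\langle u,z-x^k\rangle\geq(1-\lambda_{k-1})\|p(x^{k-1})\| .
\end{align}
In particular, $C\subseteq H^{SC}$ if $\lambda_{k-1}\leq1$.
\end{lemma}

\begin{proof}
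Inequality \eqref{eq:cut} at $x^{k-1}$ gives
$\langle u,z-x^{k-1}\rangle\geq\|p(x^{k-1})\|$. Now subtract
$\langle u,x^k-x^{k-1}\rangle=\lambda_{k-1}\|p(x^{k-1})\|$. \qed
\end{proof}

For an arbitrary relaxation parameter we can insert \eqref{eq:cut} and
\eqref{eq:half} into \eqref{eq:identity}. For all $z\in C$ and $t\geq0$ this gives
\begin{align}
\Delta(y_t)\geq\frac{2S-r^2+2t\,r\,(1-\lambda_{k-1})\|p(x^{k-1})\|}{q_t},
\end{align}
which shows what remains of Theorem \ref{thm:SC} after an over-relaxed step.

\section{Demonstrations on a linear feasibility problem}\label{sec:Demo}

\subsection{Problem formulation}

In $\mathbb{R}^2$ let $u=(1,0)$, $v=(-\cos\alpha,\sin\alpha)$ and
\begin{align}
\varphi_1(y)=-a-\langle u,y\rangle,\qquad \varphi_2(y)=25-\langle v,y\rangle
\end{align}
with a parameter $a\geq0$. We start at $x^0=(-76,0)$, take one unperturbed step and
examine $k=1$. In both runs below $p(x^0)$ is a positive multiple of $u$ and
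$p(x^1)$ is a positive multiple of $v$, so $u$ and $\alpha$ have their previous
meaning.

\subsection{Results}

First let $a=0$ and use the cyclic method with $\lambda_0=1$, beginning with
$\varphi_1$. Then $x^1=0$, $p=25v$ and $S=r^2=625$. The point
$z=(0,25/\sin\alpha)$ lies in $C\cap H^{SC}$ and satisfies
$\langle d_t,z\rangle=625$. Hence $\Delta(y_t)=S/q_t$ for all $t\geq 0$. For the
weights we allow, neither the factors $1/\sin^2\alpha$ and $1/(4\sin^2(\alpha/2))$
nor the threshold $\pi/3$ can thus be improved.

Next let $a=26$ and $24/25\leq\cos\alpha<1$, and use the simultaneous method with
the fixed weights $(w_1,w_2)=(4/5,1/5)$ and $\lambda_0=1.9$. Only the first
constraint is violated at $x^0$, so $p(x^0)=40u$ and $x^1=0$. At $x^1$ we have
$s^1=0$ and $s^2=25v$. Thus \eqref{eq:sign} holds, and $p=5v$, $r=5$, $S=125$. The
point of $C$ nearest to $x^1$ is $z=25v$, which does not lie in $H^{SC}$. By
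\eqref{eq:identity},
\begin{align}
\Delta(y_t)=\frac{225-250\,t\cos\alpha}{q_t}<0\qquad\text{for } t\in\{\cos\alpha,1\},
\end{align}
because $250\cos^2\alpha\geq230.4$. Both perturbed steps increase the distance
to $z$.

Consequently the condition $z\in H^{SC}$ cannot be removed from Theorem
\ref{thm:SC}, even under \eqref{eq:sign}. As $\alpha$ may be arbitrarily small, the
threshold in Theorem \ref{thm:HB}(b) cannot be replaced by an absolute constant.
For $\cos\alpha=24/25$ we have $\epsilon=0.04$, so the example is compatible with
the parameters $\lambda=1.9$ and $[\epsilon_{\min},\epsilon_{\max}]=[10^{-6},0.06]$
of \cite[Section 4.1]{bgk}.

\section{Conclusions}\label{sec:Conclusions}

The surrogate constraint and heavy ball iterates of \cite{bgk} are the members
$t=\cos\alpha$ and $t=1$ of one family of projections onto half-spaces, and both
acceleration theorems follow from the identity \eqref{eq:identity}. The signs of
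the individual projection steps play no role. What matters is whether the previous
step has overshot the solution. If it has not, the guaranteed reduction $S$ is
multiplied by $1/\sin^2\alpha$ and $1/(4\sin^2(\alpha/2))$, respectively. Like those
of \cite{bgk}, these are estimates for a single step, and they do not by themselves
bound the total number of iterations.

\end{document}
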